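# The effective number of qubits in quantum kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With polynomially many shots, an exponentially concentrated fidelity kernel cannot be told apart from one that ignores the data. We ask how much of the $n$-qubit register matters when the kernel does not concentrate. The answer is governed by the classical *memory* $\chi$ of the values fed to the encoding gates, that is, the number of hidden Markov states needed to generate them in order. For any embedding with single-qubit encoding gates and any $q$, the data-independent gates can be replaced so that the circuit runs on $q$ qubits and reproduces the kernel with mean-square error $O(\chi/2^q)$. This bound is independent of $n$, of the depth, of the entanglement and of the number of features, and it is optimal up to a constant factor. In particular, if independent features are encoded once, $2\log_2(1/\varepsilon)+O(1)$ qubits suffice at precision $\varepsilon$. For rotation encodings with polynomial memory, we also learn a classical surrogate of the kernel from polynomially many Loschmidt Echo tests. Such surrogates can be ruled out, under standard assumptions, by uploading the data twice or by using the projected kernel.

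## I. Introduction

The case for quantum kernel methods rests on the size of the feature space. A circuit on $n$ qubits places each input in a space of dimension $2^n$, and the learner receives the fidelities between these states [2]. For carefully built embeddings this gives a provable advantage, assuming that discrete logarithms are classically hard [3].

Thanasilp, Wang, Cerezo and Holmes [1] showed that the same size is also a liability. Expressivity, global measurements, entanglement and noise can each drive kernel values exponentially close to a constant. A polynomial number of shots then produces a Gram matrix that is statistically indistinguishable from a data-independent one. In effect, such an experiment uses none of its qubits.

This suggests a quantitative question. *If a kernel does not concentrate, how many of its qubits does it use?* To make this precise, keep the encoding gates and their order, allow any data-independent gates between them, and ask for the smallest register on which the kernel can be reproduced.

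Here we determine the worst-case answer up to an additive constant (Table I). It involves only the precision and the memory of the data stream. A heuristic reason is that two states can have a visible overlap only if the circuit has forgotten most of what distinguishes their inputs. A unitary circuit can erase information about earlier inputs only by using later inputs that are correlated with them.

| Quantity | Value | Result |
|---|---|---|
| Qubits sufficient for root-mean-square error $\varepsilon$ | $\log_2(\chi/\varepsilon^2)+O(1)$ | Theorem 1 |
| Qubits necessary in the worst case, for small $\varepsilon$ | $\log_2(\chi/\varepsilon^2)-O(1)$ | Theorem 2 |
| Qubits sufficient to imitate $T$ shots | $\log_2(\chi T^2)+O(1)$ | Corollary 1 |
| Cost of learning a classical surrogate | $\mathrm{poly}(L,\chi,1/\varepsilon)$ | Theorem 3 |

**Table I.** Results for embeddings with $L$ rotation gates and data of memory $\chi$.

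Earlier tensor-network and Fourier dequantizations of quantum kernels assume a small bond dimension or a concentrated spectrum [4–6]. Earlier truncation bounds for sequential quantum models accumulate error at every step [7–9]. Our results assume nothing about the data-independent gates, and the error in Theorem 1 does not accumulate. Appendix A gives a fuller comparison and credits the ideas that we borrow.

## II. Results

### A. Framework

An embedding on $n$ qubits prepares the state

$$
|\psi(x)\rangle=W_LG_L(x_L)W_{L-1}\cdots W_1G_1(x_1)W_0|0^n\rangle . \tag{1}
$$

The $W_t$ are arbitrary data-independent unitaries. Each *encoding gate* $G_t(x_t)$ is a $k$-qubit unitary that depends measurably on $x_t$. Absorbing swaps into the $W_t$, we let all encoding gates act on the first $k$ qubits. A Pauli rotation $e^{-ix_tP/2}$ of any weight is conjugate to a single-qubit rotation, so it has $k=1$. The fidelity kernel is

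$$
\kappa(x,x')=|\langle\psi(x')|\psi(x)\rangle|^2 .
$$

As in Ref. [1], averages are over independent inputs $x,x'$ from the data distribution. These are the pairs that occur off the diagonal of the Gram matrix and in predictions on test points.

The list $x=(x_1,\dots,x_L)$ records the values in the order in which they are uploaded. A re-uploaded feature appears in it several times. Re-uploading and correlation between features are therefore measured by the same quantity.

**Definition 1 (Memory).** The distribution of $x$ has memory $\chi$ if there are random variables $h_0,\dots,h_L$, each taking at most $\chi$ values and with $h_0$ constant, such that given $h_{t-1}$ the pair $(x_t,h_t)$ is independent of $(x_{<t},h_{<t})$.

Independent features encoded once have $\chi=1$, whatever their distributions or bandwidths. This covers the tensor-product and single-layer embeddings of the hypercube data in Ref. [1]. A mixture of $c$ product distributions has memory $c$, as does a Markov chain on $c$ symbols. Re-uploading $b$ of the bits of a uniformly random string gives memory $2^b$.

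**Definition 2 (Replica).** A $q$-qubit replica of the embedding (1) is an embedding of the same form on $q$ qubits, with the same encoding gates in the same order. Only the $W_t$ are changed. Its fidelity kernel is denoted by $\kappa_q$.

### B. How many qubits a kernel needs

**Theorem 1 (Qubit compression).** Consider any embedding (1) and any data distribution with memory $\chi$. For every $q\ge k$ there is a $q$-qubit replica with

$$
\mathbb E_{x,x'}\big[(\kappa(x,x')-\kappa_q(x,x'))^2\big]\le 140\cdot 4^k\,\frac{\chi}{2^q}. \tag{2}
$$

Neither $n$ nor $L$ appears in (2). At fixed precision, a fixed number of qubits reproduces every kernel that encodes independent features once through Pauli rotations, however many features there are.

The proof (Appendix C) must deal with two difficulties.

First, the state has to be truncated after each of the $L$ gates, and the truncations may remove almost all of its norm. We therefore control the largest eigenvalue of the second-moment matrix of the error, which is all that an independent state can detect. A semidefinite program finds a low-rank truncation that keeps this eigenvalue below the *same* threshold at every step.

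Second, the replica is unitary, so the removed amplitude must be stored somewhere. We reuse a single reservoir, which costs one extra qubit and is scrambled after every gate. Amplitude does leak back from it, but a martingale argument bounds the total effect uniformly in $L$.

The dependence on $\chi$ and $q$ cannot be improved.

**Theorem 2 (Optimality).** There is a constant $c>0$ with the following property. For all integers $\chi,q\ge1$ there are an embedding with single-qubit Pauli rotations and a distribution with memory $\chi$ such that every $q$-qubit replica satisfies

$$
\mathbb E_{x,x'}\big[(\kappa-\kappa_q)^2\big]\ge c\,\min\{1,\chi/2^q\}.
$$

For single-qubit encoding gates, the worst-case error of the best replica is thus $\Theta(\min\{1,\chi/2^q\})$.

Theorem 1 also tolerates approximate memory. For Pauli rotations, moving one angle by $\delta$ changes each of $\kappa$ and $\kappa_q$ by at most $|\delta|$. Suppose the features are independent and bounded, the angles are $O(1)$-Lipschitz functions of them in the maximum norm, and at most $w$ features are used on both sides of any cut in the list. Rounding the features to a grid of spacing $\Theta(\varepsilon/L)$ then shows that $O((w+1)\log(L/\varepsilon))$ qubits suffice.

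### C. What a finite number of shots can reveal

Following Ref. [1], call two experiments *statistically indistinguishable* if no test can identify which was run, from equal priors, with probability above $0.51$.

**Corollary 1 (Indistinguishability from a small device).** Draw independent labelled examples whose inputs have memory $\chi$. Perform $T$ shots in total of the Loschmidt Echo or SWAP test, on prescribed pairs of distinct examples. If

$$
q\ge\log_2(\chi T^2)+2k+19,
$$

then the experiment is statistically indistinguishable from the same experiment on the replica of Theorem 1. This holds even if the test sees all inputs and labels.

The conclusion passes to anything computed from the record, including trained parameters and test predictions. Propositions 1 and 2 of Ref. [1] assume concentration and replace the device by data-independent noise. Corollary 1 assumes no concentration. For constant $k$ and polynomial $\chi$ and $T$, it replaces the device by one with $O(\log n)$ qubits.

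### D. Learning a classical surrogate

A replica on logarithmically many qubits is easy to simulate, but our construction of it manipulates $2^n$-dimensional objects. If we give up the optimal size, a classical model can be found efficiently and without looking inside the circuit.

**Theorem 3 (Black-box surrogate).** Suppose the encoding gates are Pauli rotations and the data have memory $\chi$. There is an algorithm that uses $\mathrm{poly}(L,\chi,1/\varepsilon,1/\delta)$ unlabelled samples, Loschmidt Echo shots at inputs of its choice, and classical time. It outputs a feature map $\phi$, classically computable in time of the same order, such that with probability at least $1-\delta$,

$$
\mathbb E_{x,x'}\big[(\kappa(x,x')-\phi(x)\cdot\phi(x'))^2\big]\le\varepsilon^2 .
$$

The algorithm needs an upper bound on $\chi$, but not the hidden Markov model. After it has run, kernel values on new data require no quantum device. For this class of kernels, Theorem 3 establishes the connection between absence of concentration and classical surrogates that was proposed for variational models in Ref. [10]. Any variation of inverse-polynomial size is captured by an efficient surrogate.

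### E. Re-uploading and projected kernels

Both the memory bound and the choice of the fidelity kernel are needed. Recall the projected kernel [11],

$$
\kappa^{PQ}(x,x')=\exp\Big(-\gamma\sum_j\|\rho_j(x)-\rho_j(x')\|_2^2\Big),
$$

where $\rho_j$ is the state of qubit $j$.

**Proposition 1 (Two ways to forget the input).** Let $f:\{0,1\}^b\to\{0,1\}$ be computed by a quantum circuit that preserves its input and restores its workspace. With $O(b)$ further gates one obtains:

1. an embedding that uploads each bit twice and has $\kappa(y,y')=\mathbf 1[f(y)=f(y')]$;
2. an embedding that uploads each bit once and has $\kappa^{PQ}(y,y')=\exp(-2\gamma\,\mathbf 1[f(y)\ne f(y')])$.

For uniform inputs and constant $\gamma$, a classical surrogate of either kernel with mean-square error $\varepsilon^2$ yields a classical circuit that computes $f$ on all but an $O(\varepsilon^2)$ fraction of inputs.

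Suppose that some $f$ is quantumly easy and classically hard on average, as is believed for the discrete-logarithm labels of Ref. [3]. Then the two kernels studied in Ref. [1] are separated. On independent features encoded once by rotations, every fidelity kernel has an efficient surrogate, while some projected kernels do not.

## III. Discussion

Avoiding exponential concentration does not ensure that a fidelity kernel benefits from a large register. At precision $\varepsilon$, it can use only about $\log_2\chi+2\log_2(1/\varepsilon)$ qubits. Deeper entangling layers, symmetries built into the fixed gates and rescaled bandwidths all leave $\chi$ unchanged, so none of them raises this limit. To need more than logarithmically many qubits, an embedding must receive a stream with superpolynomial memory, from re-uploading or from long-range correlations in the data.

Our results concern noiseless embeddings of pure states and errors averaged over the data. They give no useful bound when all features are re-uploaded, as in the multilayer embeddings simulated in Ref. [1]. Proposition 1 shows that efficient surrogates should not be expected there in general. We leave open whether replicas of optimal size can be found efficiently, and whether the factor $4^k$ in Theorem 1 and the power of $T$ in Corollary 1 can be reduced.

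# Appendix

## A. Related work

### 1. The effective dimension of quantum kernels

Kübler, Buchholz and Schölkopf [12] related the spectrum of a quantum kernel to the purity of the mean embedded state, and argued that learning requires a low effective dimension. Random projections preserve overlaps to precision $\varepsilon$ in dimension of order $1/\varepsilon^2$, as used for quantum fingerprints in Ref. [13]. Both observations concern the final states and give no small circuit that prepares them. The distinction matters: in the first part of Proposition 1 the final states span two dimensions, yet preparing them computes $f$.

### 2. Classical surrogates

Classical surrogates were introduced in Ref. [14]. References [4, 5] express quantum models and kernels as tensor networks, which can be evaluated efficiently if a representation of small bond dimension is known. Reference [6] gives sufficient conditions on the Fourier spectrum for dequantization by random features. References [15, 16] allow general observables but work on local patches of inputs. Theorem 3 is specific to fidelities, and needs no condition on bond dimension, spectrum or patch size.

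### 3. Compression of sequential models

The standard bounds for matrix product states add up the weight discarded at each cut [7, 8]. The closest quantum setting to ours is that of Sundar and Elliott [9], who compress a quantum agent driven by a hidden Markov input. They aim to preserve its input–output behaviour, and their guarantees are error rates per step or sums of discarded weights.

The closest classical analogue is the approximation of permutation and regular branching programs with a single accepting state by narrow programs, obtained by dropping rarely visited states [17, 18]. That setting has no interference, and the approximating program need not be reversible. To our knowledge, neither a length-independent unitary compression nor the rate $\chi/2^q$ was known.

### 4. Origins of the techniques

Measuring truncation error in operator norm is inspired by the Hankel-norm model reduction of Adamjan, Arov and Krein and its time-varying form [19]. Bounding rank through semidefinite optimality conditions is a familiar device [20]. Theorem 2 uses a trace-norm argument of the kind found in communication complexity [21]. Theorem 3 combines Nyström approximation [22] with the idea of spectral learning [23]. Proposition 1 is an application of Bennett's uncomputation [24].

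## B. Preliminaries

We write $|v|$ for the norm of a vector and $\|\cdot\|_p$ for Schatten norms. A contraction is a linear map of operator norm at most one. For a random vector $v$, define

$$
\nu(v)=\|\mathbb E\,vv^\dagger\|_\infty=\sup_{|w|=1}\mathbb E|\langle w|v\rangle|^2 .
$$

We write $\nu(v\mid h)$ for the same quantity conditioned on a value $h$ of probability $p_h>0$.

**Supplemental Lemma 1.**

(a) If $v=v(x)$, then $\nu(v)$ depends only on the law of $x$ and the inner products $\langle v(x')|v(x)\rangle$.

(b) If $w$ is independent of $v$ and $|w|\le1$, then $\mathbb E|\langle w|v\rangle|^2\le\nu(v)$.

(c) If $h$ takes at most $\chi$ values, then $\nu(v)\le\sum_hp_h\,\nu(v\mid h)\le\chi\,\nu(v)$.

*Proof.* Families with equal inner products differ by a fixed isometry between their spans, which gives (a). For (b), condition on $w$. For (c), use the triangle inequality and $p_h\mathbb E[vv^\dagger\mid h]\preceq\mathbb E\,vv^\dagger$. ∎

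We also use four standard facts.

- **Optimality conditions [25].** Consider a differentiable convex program with constraints $C_j(K)\preceq0$, where each $C_j$ is matrix convex, and with a strictly feasible point. At a minimizer there are multipliers $Y_j\succeq0$ that make the Lagrangian stationary and satisfy $Y_jC_j(K)=0$.
- **Halmos dilation.** Every contraction on $\mathbb C^m$ is the upper-left block of a unitary on $\mathbb C^m\oplus\mathbb C^m$.
- **Schur orthogonality.** For Haar-random $\Omega\in U(m)$ with $m\ge2$, we have $\mathbb E|\langle w|\Omega v\rangle|^2=|w|^2|v|^2/m$. For traceless $C$, we have $\mathbb E|\langle w|\Omega^\dagger C\Omega|v\rangle|^2\le\|C\|_2^2|w|^2|v|^2/(m^2-1)$.
- **Contraction principle [26].** For independent uniform signs $s_j$, a bounded set $S\subset\mathbb R^N$ and a $\Lambda$-Lipschitz function $\varphi$, we have $\mathbb E\sup_{z\in S}\sum_js_j\varphi(z_j)\le\Lambda\,\mathbb E\sup_{z\in S}\sum_js_jz_j$.

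## C. Proof of Theorem 1: Qubit compression

### 1. Truncation without additional error

Let $\psi\in\mathcal H$, $b\in\mathcal A$ and $f$ be random vectors in finite-dimensional spaces, with $|\psi|=1$ and $|b|^2+|f|^2=1$. For a contraction $K:\mathcal A\to\mathcal H$, define

$$
e(K)=(\psi-Kb)\oplus(1-K^\dagger K)^{1/2}b\oplus f .
$$

**Supplemental Lemma 2.** Let $h$ be a random variable with at most $\chi$ values, and let $\lambda>0$. If some contraction $V$ satisfies $\nu(e(V)\mid h)\le\lambda$ for all $h$, then so does a contraction of rank at most $4\chi/\lambda$.

*Proof.* Factor the conditional second-moment matrix of $\psi\oplus b\oplus f$ as $Z_hZ_h^\dagger$, where $Z_h$ has row blocks $\Psi_h,B_h,F_h$. Then $\mathbb E[e(K)e(K)^\dagger\mid h]$ has the same nonzero eigenvalues as

$$
\begin{aligned}
\Gamma_h(K)&=(\Psi_h-KB_h)^\dagger(\Psi_h-KB_h)+B_h^\dagger(1-K^\dagger K)B_h+F_h^\dagger F_h\\
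&=Z_h^\dagger Z_h-\Psi_h^\dagger KB_h-B_h^\dagger K^\dagger\Psi_h .
\end{aligned}
$$

The quadratic terms cancel, so $\Gamma_h$ is affine in $K$. For a contraction $K$, the vector $e(K)$ is a difference of two unit vectors. Hence $\Gamma_h(K)\succeq0$ and $\operatorname{Tr}\Gamma_h(K)\le4$.

Fix $\lambda'>\lambda$ and consider the convex program

$$
\text{minimize }\|K\|_2^2\quad\text{subject to}\quad K^\dagger K\preceq1,\qquad\Gamma_h(K)\preceq\lambda'\ \text{ for all }h .
$$

The feasible set is compact, and $(1-\zeta)V$ is strictly feasible for small $\zeta>0$. At a minimizer there are therefore multipliers $N,Y_h\succeq0$ with

$$
K(1+N)=\sum_h\Psi_hY_hB_h^\dagger,\qquad Y_h\big(\lambda'-\Gamma_h(K)\big)=0 .
$$

The second equation places the range of $Y_h$ in the $\lambda'$-eigenspace of $\Gamma_h(K)$. By the trace bound, this eigenspace has dimension at most $4/\lambda'$. Since $1+N$ is invertible, the first equation gives $\operatorname{rank}K\le4\chi/\lambda$. The contractions obeying this rank bound form a compact set, so letting $\lambda'\downarrow\lambda$ completes the proof. ∎

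### 2. Reusing one reservoir

Let $m\ge2$. We call the two summands of $\mathbb C^m\oplus\mathbb C^m$ the *active half* and the *reservoir*, and denote their projectors by $P$ and $P^\perp$. Put $S_t=1\oplus\Omega_t$, with independent Haar-random $\Omega_t\in U(m)$.

**Supplemental Lemma 3.** Fix unitaries $X_t,X'_t$ and a unit vector $u_0=u'_0$ in the active half. Set $u_t=S_tX_tu_{t-1}$ and $u'_t=S_tX'_tu'_{t-1}$. For every $L$, the overlap $Z=\langle u'_L|u_L\rangle$ satisfies

$$
\mathbb E|Z-\mathbb EZ|^2\le 5/m .
$$

*Proof.* Since $\mathbb ES_t=P$, the mean $a_t=\mathbb Eu_t$ obeys $a_t=PX_ta_{t-1}$. Define $a'_t$ likewise. We first show that

$$
N_t:=\mathbb E\,u_tu_t^\dagger-a_ta_t^\dagger\preceq1/m. \tag{C1}
$$

For $t\ge1$, averaging over $\Omega_t$ makes $N_t$ block diagonal. Its reservoir block is a multiple of the identity with trace at most one. Its active block is $PX_tN_{t-1}X_t^\dagger P$. Thus (C1) follows by induction from $N_0=0$.

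Next define deterministic contractions backwards in time, starting from $B_L=1$:

$$
\bar B_t=\mathbb E\,S_t^\dagger B_tS_t=PB_tP+\beta_tP^\perp,\qquad B_{t-1}=X_t'^\dagger\bar B_tX_t ,
$$

where $\beta_t=\operatorname{Tr}(P^\perp B_t)/m$. Let $C_t=B_t-\bar B_t$. Then $\mathbb E[Z\mid\Omega_1,\dots,\Omega_t]=\langle u'_t|B_t|u_t\rangle$. Because $\bar B_t$ commutes with $S_t$, the increments of this martingale are

$$
\Delta_t=\langle u'_t|C_t|u_t\rangle .
$$

The active block of $C_t$ vanishes and its reservoir block is traceless. Given the earlier $\Omega$'s, the three remaining blocks contribute terms of degree $1$, $-1$ and $0$ under $\Omega_t\mapsto e^{i\theta}\Omega_t$. These terms are therefore orthogonal, and Schur orthogonality gives

$$
\mathbb E|\Delta_t|^2\le\frac{\mathbb E|C_tPu_t|^2+\mathbb E|C_t^\dagger Pu'_t|^2}{m}+\frac{\|P^\perp C_tP^\perp\|_2^2}{m^2-1}.
$$

By (C1), $\mathbb E|C_tPu_t|^2\le|C_ta_t|^2+\|C_tP\|_2^2/m$, and similarly for the primed term. Hence

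$$
\mathbb E|\Delta_t|^2\le\frac{|C_ta_t|^2+|C_t^\dagger a'_t|^2}{m}+\frac{\|C_t\|_2^2}{m^2-1}. \tag{C2}
$$

Each term in (C2) telescopes. The map $B_t\mapsto\bar B_t$ is an orthogonal projection for the Hilbert–Schmidt inner product. Thus $\|C_t\|_2^2=\|B_t\|_2^2-\|B_{t-1}\|_2^2$, and $\sum_t\|C_t\|_2^2\le2m$.

For the other terms, note that $C_ta_t=P^\perp B_ta_t$ and

$$
|B_{t-1}a_{t-1}|^2=|PB_ta_t|^2+|\beta_t|^2\big(|a_{t-1}|^2-|a_t|^2\big).
$$

Since $|\beta_t|\le1$, it follows that

$$
|C_ta_t|^2\le|B_ta_t|^2-|B_{t-1}a_{t-1}|^2+|a_{t-1}|^2-|a_t|^2 .
$$

Summing and using $B_L=1$ gives $\sum_t|C_ta_t|^2\le1$. Exchanging the primed and unprimed sequences gives $\sum_t|C_t^\dagger a'_t|^2\le1$. Therefore

$$
\mathbb E|Z-\mathbb EZ|^2=\sum_t\mathbb E|\Delta_t|^2\le\frac2m+\frac{2m}{m^2-1}\le\frac5m .\qquad∎
$$

### 3. Constructing the replica

We now prove (2). It is trivial for $q\le2k$. Otherwise set

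$$
m=2^{q-1},\qquad r=m/4^k,\qquad\lambda=4\chi/r .
$$

Add idle qubits to the original embedding so that $n\ge q$. Write its space as $\mathcal H=\mathbb C^{2^k}\otimes\mathcal B$, and let $\psi_t(x)$ be its state after $W_t$.

The replica acts on $\mathcal A\oplus\mathcal A$, where $\mathcal A=\mathbb C^{2^k}\otimes\mathbb C^{2^kr}$ and the last qubit selects the summand. The encoding gates preserve both summands.

Call an isometry $J:\mathcal A\to\mathcal H$ *compatible* if it has the form $1\otimes j$. Such a $J$ satisfies $JG_t(x_t)=G_t(x_t)J$. Any subspace of $\mathcal H$ of dimension at most $r$ lies in the range of a compatible isometry, because each basis vector has Schmidt rank at most $2^k$.

Choose a compatible $J_0$ and an active unit vector $u_0$ with $J_0u_0=\psi_0$. We will choose deterministic unitaries $T_t$ and compatible isometries $J_t$ one step at a time. They define a random replica by

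$$
u_t(x)=S_tT_tG_t(x_t)\,u_{t-1}(x).
$$

Let $a_t(x)=\mathbb E_\Omega u_t(x)$, which lies in the active half, and let $f_t(x)=u_t(x)-a_t(x)$. We regard $f_t(x)$ as a vector in the Hilbert space of square-integrable functions of $\Omega=(\Omega_1,\dots,\Omega_L)$. It is multilinear in the encoding gates, so its values span a finite-dimensional space. We maintain the invariant

$$
\nu(e_t\mid h_t)\le\lambda\ \text{ for all values of }h_t,\qquad e_t=(\psi_t-J_ta_t)\oplus f_t . \tag{C3}
$$

The randomness in $\nu$ is that of the data. The invariant holds initially because $e_0=0$.

Assume (C3) at time $t-1$. Put $b=G_ta_{t-1}$, $f=G_tf_{t-1}$ and $V=W_tJ_{t-1}$. Then $|b|^2+|f|^2=1$, and compatibility gives

$$
(\psi_t-Vb)\oplus f=\big(W_tG_t(x_t)\oplus G_t(x_t)\big)\,e_{t-1}. \tag{C4}
$$

The vector $e_{t-1}$ depends only on $x_{<t}$. Given $h_{t-1}$, it is therefore independent of $(x_t,h_t)$. Apply Supplemental Lemma 1(b) conditionally on $(h_{t-1},h_t)$, and then average over $h_{t-1}$. This shows that the vector (C4) has $\nu(\,\cdot\mid h_t)\le\lambda$.

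Since $V$ is an isometry, (C4) is $e(V)$ with its vanishing middle component omitted. Supplemental Lemma 2 supplies a contraction $K$ of rank at most $r$ with $\nu(e(K)\mid h_t)\le\lambda$.

Choose a compatible $J_t$ whose range contains that of $K$. Let $T_t$ be a unitary with upper-left block $J_t^\dagger K$. Then $a_t=J_t^\dagger Kb$, so $J_ta_t=Kb$. Moreover, $S_tT_t$ is unitary and independent of the data. With primes denoting evaluation at $x'$, this gives

$$
\langle f'_t|f_t\rangle=\mathbb E_\Omega\langle u'_t|u_t\rangle-\langle a'_t|a_t\rangle=\langle b'|(1-K^\dagger K)|b\rangle+\langle f'|f\rangle .
$$

Thus $e_t$ and $e(K)$ have the same inner products, and Supplemental Lemma 1(a) proves (C3) at time $t$.

It remains to compare the overlaps $g=\langle\psi'_L|\psi_L\rangle$ and $Z=\langle u'_L|u_L\rangle$. The unit vectors $\xi=J_La_L\oplus(-f_L)$ satisfy $\langle\xi'|\xi\rangle=\mathbb E_\Omega Z$ and $(\psi_L\oplus0)-\xi=e_L$. Hence

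$$
g-\mathbb E_\Omega Z=\langle\psi'_L\oplus0\,|\,e_L\rangle+\langle e'_L|\xi\rangle .
$$

Because $x$ and $x'$ are independent, Supplemental Lemma 1(b,c) bounds the mean square of each term by $\lambda$. Supplemental Lemma 3 applies for each pair $x,x'$, with $X_t=T_tG_t(x_t)$ and $X'_t=T_tG_t(x'_t)$. Together they give

$$
\mathbb E_\Omega\mathbb E_{x,x'}|g-Z|^2\le4\lambda+\frac5m=\frac{32\cdot4^k\chi+10}{2^q}\le\frac{35\cdot4^k\chi}{2^q}.
$$

Some fixed $\Omega$ satisfies this bound, and it defines the replica. Finally $\big||g|^2-|Z|^2\big|\le2|g-Z|$, which gives (2). ∎

## D. Proof of Theorem 2: Optimality

At the cost of a factor of two, assume $\chi=2^\ell$. Put

$$
R=\max\{1,2^q/\chi\},\qquad D=2^{14}R,\qquad\sin\theta=(3D)^{-1/2},\quad0<\theta<\pi/2 .
$$

We build a kernel that is correlated, at strength about $D^{-1/2}$, with $\chi D^2$ independent signs. We then show that a $q$-qubit unitary cannot carry this much information. Global phases are ignored throughout.

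**The data.** An input consists of the following independent, uniformly distributed parts:

- an address $a\in\{0,1\}^\ell$;
- a position $y\in\{0,\dots,2D-1\}$;
- two signs $s_{\alpha jl}$ and $\bar s_{\alpha jl}$ for each $\alpha\in\{0,1\}^\ell$ and $0\le j<D\le l<2D$.

We upload the bits of $a$, the bits of $y$, the signs, and then $a$ again. Taking $h_t$ to be the bits of $a$ seen so far shows that the stream has memory $\chi$.

**The embedding.** Use an address register, a control qubit and a position register, in the initial state

$$
|0^\ell\rangle\otimes\big(|0\rangle|+\cdots+\rangle+|1\rangle|0\cdots0\rangle\big)/\sqrt2 .
$$

Each bit of $a$ or $y$ is uploaded by an $X$ rotation, through $0$ or $\pi$, of the corresponding qubit. The branch $|+\cdots+\rangle$ is unaffected by $y$.

For each triple $(\alpha,j,l)$, in a fixed order, apply $e^{is_{\alpha jl}\theta\Pi_+}e^{i\bar s_{\alpha jl}\theta\Pi_-}$, where $\Pi_\pm$ projects onto $|\alpha\rangle|1\rangle(|j\rangle\mp i|l\rangle)/\sqrt2$. Each factor is one $Z$ rotation of an ancilla in $|0\rangle$, conjugated by the fixed unitary that flips the ancilla on the range of $\Pi_\pm$.

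The second upload of $a$ clears the address register. The remaining state is $(|0\rangle|+\cdots+\rangle+|1\rangle|\varphi(x)\rangle)/\sqrt2$, where $|\varphi(x)\rangle$ is the image of $|y\rangle$ under a unitary that depends only on $a$ and the signs. Thus

$$
\kappa=\tfrac14|1+z|^2,\qquad z=\langle\varphi(x')|\varphi(x)\rangle,\qquad\mathbb E|z|^2=\frac1{2D},
$$

where the last identity holds because $y$ is uniform.

**Correlation of the kernel with the signs.** Define $\sigma(x,x')=s_{ayy'}$ if $y<D\le y'$, and $\sigma=0$ otherwise. Here $y'$ comes from $x'$, and everything else comes from $x$.

On the position register, the average of the gate pair for $(a,j,l)$ multiplies $|j\rangle$ and $|l\rangle$ by $\cos\theta$ and fixes the other basis states. The average of the same pair weighted by $s_{ajl}$ is $i\sin\theta\,\Pi_+$, whose $(l,j)$ entry is $\frac12\sin\theta$. Each position belongs to $D$ pairs for each address. By independence of the signs, for $y<D\le y'$,

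$$
\mathbb E[\sigma z\mid a,a',y,y']=\tfrac12\sin\theta\,\cos^p\theta\quad\text{for some }p\le3D .
$$

Bernoulli's inequality gives $\cos^{3D}\theta\ge\frac12$. The event $y<D\le y'$ has probability $\frac14$, and $\mathbb E\sigma=0$. Hence

$$
\mathbb E[\sigma\kappa]\ge\frac{\sin\theta}{32}-\frac1{8D}\ge\frac1{56\sqrt D}-\frac1{8D}. \tag{D1}
$$

**Correlation of a replica with the signs.** Fix the signs $\bar s$ and all of $x'$ except $y'$. Let $\iota=(a,y,y')$ range over the $N=\chi D^2$ triples with $y<D\le y'$.

Cut the replica just before and just after the signs are uploaded. Its overlap takes the form $\langle w_\iota|U(s)|v_\iota\rangle$. The unit vectors $v_\iota,w_\iota$ do not depend on $s$, and the $q$-qubit unitary $U(s)$ does not depend on $\iota$. The conditional mean of $\sigma\kappa_q$ is therefore at most

$$
\frac1{4N}\,\mathbb E_s\sup_U\sum_\iota s_\iota|\langle w_\iota|U|v_\iota\rangle|^2 .
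$$

Split the squared modulus into the squares of the real and imaginary parts. Squaring is $2$-Lipschitz on $[-1,1]$, so the contraction principle applies to each part. The supremum over $U$ of each resulting linear expression is a trace norm. Using $\|\cdot\|_1\le2^{q/2}\|\cdot\|_2$, we bound the last display by

$$
\frac1N\,\mathbb E_s\Big\|\sum_\iota s_\iota|v_\iota\rangle\langle w_\iota|\Big\|_1\le\frac{\sqrt{2^qN}}N\le\frac{\sqrt R}D. \tag{D2}
$$

Since $\sqrt D=128\sqrt R$, equations (D1) and (D2) give

$$
\mathbb E[\sigma(\kappa-\kappa_q)]\ge\Big(\frac1{56}-\frac9{1024}\Big)\frac1{\sqrt D}\ge\frac{2^{-7}}{\sqrt D}.
$$

As $|\sigma|\le1$, the Cauchy–Schwarz inequality yields $\mathbb E(\kappa-\kappa_q)^2\ge2^{-28}/R$. The theorem follows with $c=2^{-29}$. ∎

## E. Proof of Corollary 1: Indistinguishability from a small device

Use the same examples in both experiments. Given the examples, each shot is an independent binary outcome. Its success probability is $\kappa$ for the Loschmidt Echo test and $(1+\kappa)/2$ for the SWAP test.

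Couple corresponding shots so that they differ with probability at most $|\kappa-\kappa_q|$. By a union bound and Theorem 1, the total variation distance between the complete records is at most

$$
T\sqrt{140\cdot4^k\chi/2^q}\le\sqrt{140/2^{19}}<0.02 .
$$

Any test therefore succeeds with probability below $0.51$. ∎

## F. Proof of Theorem 3: Black-box surrogate

Regard $\rho_t(x)=|\psi_t(x)\rangle\langle\psi_t(x)|$ as a unit vector in the real Hilbert space of Hermitian matrices. Then $\rho_t=\mathcal U_t(x_t)\rho_{t-1}$ with $\mathcal U_t$ orthogonal, and $\kappa=\langle\rho'_L,\rho_L\rangle$.

**The feature map.** Draw $M$ samples $z^1,\dots,z^M$ and put $\eta=M^{-1/2}$. Let $\Phi_t$ have columns $\rho_t(z^j)/\sqrt M$. Define

$$
\Gamma_t=\Phi_t^T\Phi_t,\qquad B_t(\theta)=\Phi_t^T\mathcal U_t(\theta)\Phi_{t-1},\qquad Q_t=\Phi_t(\Gamma_t+\eta)^{-1/2}.
$$

The $Q_t$ are contractions. So are the $M\times M$ matrices

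$$
A_t(\theta)=Q_t^T\mathcal U_t(\theta)Q_{t-1}=(\Gamma_t+\eta)^{-1/2}B_t(\theta)(\Gamma_{t-1}+\eta)^{-1/2}.
$$

Set $\phi(x)=A_L(x_L)\cdots A_1(x_1)\,Q_0^T\rho_0$. The initial vector $Q_0^T\rho_0$ is known, since all its entries equal $(M(1+\eta))^{-1/2}$.

**Approximation error.** Let $\Sigma_t=\mathbb E\rho_t\rho_t^T$ and $\hat\Sigma_t=\Phi_t\Phi_t^T$. The latter is an average of $M$ independent terms of Hilbert–Schmidt norm one, so $\mathbb E_z\|\Sigma_t-\hat\Sigma_t\|_2\le\eta$. The filter $F_t=Q_tQ_t^T=\hat\Sigma_t(\hat\Sigma_t+\eta)^{-1}$ satisfies $(1-F_t)\hat\Sigma_t(1-F_t)\preceq\eta/4$. Hence

$$
\mathbb E_z\,\nu\big((1-F_t)\rho_t\big)\le2\eta. \tag{F1}
$$

Put $\tau=\mathcal U_LF_{L-1}\cdots\mathcal U_1F_0\rho_0$. Then $\phi=Q_L^T\tau$, and

$$
\kappa-\phi\cdot\phi'=\langle\rho'_L,\rho_L-F_L\tau\rangle+\langle\rho'_L-\tau',F_L\tau\rangle .
$$

Now use the telescoping identity

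$$
\rho_L-F_L\tau=\sum_{t=0}^L(F_L\mathcal U_L)\cdots(F_{t+1}\mathcal U_{t+1})(1-F_t)\rho_t
$$

and its analogue, with $L$ terms, for $\rho'_L-\tau'$.

This writes the error as a sum of $2L+1$ terms. Up to exchanging $x$ and $x'$, each has the form $\langle w,(1-F_t)\rho_t(x)\rangle$, where $|w|\le1$ and $w$ depends only on $x_{>t}$ and $x'$. Given $h_t$, the two factors are independent. By Supplemental Lemma 1(b,c) and (F1),

$$
\mathbb E_z\mathbb E_{x,x'}(\kappa-\phi\cdot\phi')^2\le2(2L+1)^2\chi\eta .
$$

Take the smallest $M$ with $\eta\le\delta\varepsilon^2/(16\chi(2L+1)^2)$. By Markov's inequality, the root-mean-square error is at most $\varepsilon/2$ with probability at least $1-\delta/2$.

**Estimating the matrices.** Applying the same gates to two states does not change their overlap. Padding prefixes with zeros therefore gives

$$
M(\Gamma_t)_{ij}=\kappa\big((z^i_{\le t},\mathbf 0),(z^j_{\le t},\mathbf 0)\big),\qquad MB_t(\theta)_{ij}=\kappa\big((z^i_{\le t},\mathbf 0),(z^j_{<t},\theta,\mathbf 0)\big).
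$$

For a Pauli rotation, $B_t$ is a trigonometric polynomial of degree one. With $\theta_j=2\pi j/3$,

$$
B_t(\theta)=\tfrac13\sum_{j=0}^2\big(1+2\cos(\theta-\theta_j)\big)B_t(\theta_j).
$$

Thus at most $4LM^2$ kernel values determine $\phi$. Estimate each to accuracy $\zeta\le\eta/2$, keeping the estimates of $\Gamma_t$ symmetric. By Hoeffding's inequality, $O(\zeta^{-2}\log(LM/\delta))$ shots per value suffice with overall probability $1-\delta/2$.

The resulting operator-norm errors are at most $\zeta$ in $\Gamma_t$ and $3\zeta$ in $B_t(\theta)$. On matrices $X\succeq\eta/2$, the inverse square root is $O(\eta^{-3/2})$-Lipschitz in operator norm, as follows from $X^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(X+s)^{-1}ds$. Each $A_t(\theta)$ therefore has error $O(\zeta/\eta^2)$, uniformly in $\theta$.

The exact $A_t$ are contractions, so their product has error at most $(1+O(\zeta/\eta^2))^L-1$. Taking $\zeta$ to be a small constant times $\varepsilon\eta^2/L$ changes $\phi(x)\cdot\phi(x')$ by at most $\varepsilon/2$ for all inputs. All resources are polynomial in $L$, $\chi$, $1/\varepsilon$ and $1/\delta$. ∎

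## G. Proof of Proposition 1: Two ways to forget the input

Write $y$ into a register by $X$ rotations and compute $f$. This gives $|y\rangle|f(y)\rangle$, with the workspace restored.

For the first embedding, upload $y$ again. The state becomes $|0^b\rangle|f(y)\rangle$ up to a phase, which gives the stated fidelity kernel.

For the second, pair each input qubit with a fresh ancilla and apply a Hadamard gate followed by a CNOT. Each pair is now in a Bell state. Every single-qubit marginal, except that of the output qubit, is thus independent of $y$. The output qubit contributes $2\cdot\mathbf 1[f(y)\ne f(y')]$ to the sum that defines $\kappa^{PQ}$.

Finally, suppose that a surrogate has mean-square error $\varepsilon^2$. Some fixed $y'$ has mean-square error at most $\varepsilon^2$ over $y$. Hard-wire $y'$ and $f(y')$, and round the surrogate to the nearer of the two possible kernel values. These values differ by a constant, so Markov's inequality shows that $f(y)$ is recovered on all but an $O(\varepsilon^2)$ fraction of inputs. ∎
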